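# On the Credibility of Information Flows with Heterogeneous Windows

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers a real-time wireless network in which each flow needs enough timely deliveries in a sliding window, and pays a quadratic *loss-of-credibility* (LoC) when it falls short. Guo and Hou studied the case of a common window. We ask what happens when the windows differ. For a fixed number of flows at critical load, under resource pooling, we show that the minimum LoC is of order $T_{\min}^2/T_{\max}$, up to an additive constant. Here $T_{\min}$ and $T_{\max}$ are the shortest and longest windows. A simple online policy attains this order.

We then consider the regime $\sqrt{T_{\max}}\ll T_{\min}\ll T_{\max}$. If every window either divides $T_{\max}$ or is $o(T_{\max})$, we find the exact leading term of the minimum LoC over all causal policies. It is governed by Shepp's constant, the persistence exponent of the Slepian process. We also show that, in this regime, the usual formulation by means and temporal variances overestimates the minimum by a factor of order $\log(T_{\max}/T_{\min})$.

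## I. Introduction

A remote estimator needs several recent samples of its source. Guo and Hou [1] modeled this need by counting the timely deliveries of each flow in the last $T$ intervals and charging a loss-of-credibility (LoC) for any shortage. They approximated each count by a Gaussian variable, optimized its mean and temporal variance, and gave a policy that realizes the solution. This approach has since grown into a general second-order theory of wireless scheduling [2]–[5].

All flows in [1] share one window. However, how long a sample stays useful depends on the source. A vibration sensor and a temperature sensor on the same access point may have very different windows. It is natural to ask what the minimum LoC is in such a network, and whether means and variances still determine it.

We study these questions for the quadratic LoC, with a fixed number of flows, at critical load and under resource pooling. Our bounds concern the actual LoC and use no Gaussian approximation. Let the windows be $T_1\le\dots\le T_N=T$.

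We first show that the minimum LoC is of order $T_1^2/T$, up to an additive constant, for all choices of windows. Thus a flow with a long window helps the whole network. Two flows that both have window $n$ suffer a LoC of order $n$. If one of the windows is lengthened to $n^2$, the minimum LoC is bounded. The order is attained by a simple policy in which the flow with the longest window absorbs the channel fluctuations, while the other flows give it service at a small, state-dependent rate.

We then assume that $\sqrt T\ll T_1\ll T$ and that each window divides $T$ or is $o(T)$, as happens along subsequences when all windows are powers of two. We prove that the minimum LoC is
$$
(1+o(1))\,\frac{2\sigma^2\Lambda(h)}{T\sum_i T_i^{-2}} .
$$
Here $\sigma^2$ is the variance of the total service in one interval, $h$ is the normalized spare capacity, and $\Lambda$ is Shepp's constant [6], [7].

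Finally, for $\sqrt T\ll T_1\ll T$, we show that the mean–variance formulation gives the same expression with $2\Lambda(h)$ replaced by $4\log(T/T_1)$. Policies that split the fluctuations among flows in fixed proportions lose at least a logarithmic factor, however they are tuned.

Section II describes the model. Section III proves a lower bound and formulates a Brownian optimization problem. Section IV introduces our policy, and Section V analyzes it. Section VI derives the exact asymptotics. Section VII compares them with mean–variance designs. Section VIII discusses related work, and Section IX concludes.

## II. System Model

We use the model of [1], [8] and give each flow its own window. An access point (AP) serves $N\ge2$ clients, and $[N]=\{1,\dots,N\}$. Time is divided into intervals of $\tau$ slots. Each client has one new packet at the start of each interval, and the packet expires at the end of that interval. The AP makes at most one transmission per slot and learns its outcome at once. A transmission for client $i$ succeeds with probability $p_i\in(0,1)$, independently of the past. A policy may be any causal rule, randomized or not.

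Let $X_i(t)$ be the number of deliveries for client $i$ in the first $t$ intervals. Client $i$ requires $q_iT_i$ deliveries in every $T_i$ consecutive intervals, where $T_1\le\dots\le T_N=T$. Define its workload $w_i=q_i/p_i$, its deficit $d_i(t)=w_it-X_i(t)/p_i$, and its unbiased shortage
$$
\theta_i(t)=\big(d_i(t)-d_i(t-T_i)\big)^+ .
$$
We use the quadratic loss, as in the simulations of [1]. The LoC of a policy is
$$
\mathrm{LoC}=\limsup_{n\to\infty}\frac1n\sum_{t=T+1}^{T+n}\sum_{i=1}^N E[\theta_i(t)^2],
$$
and $\mathrm{LoC}^*$ is its infimum over all policies.

Let $\gamma_i$ be independent geometric variables with means $1/p_i$, and let $f(S)=E\min\{\tau,\sum_{i\in S}\gamma_i\}$. A policy is work-conserving if it never idles while a packet is undelivered. Write $\Delta X_i(t)=X_i(t)-X_i(t-1)$. We use two facts from [8].

- If a work-conserving policy gives priority to the set $S$ in interval $t$, then $\sum_{i\in S}\Delta X_i(t)/p_i$ has conditional mean $f(S)$ given the past.
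- A workload vector can be met in the long run if and only if its sum over each set $S$ is at most $f(S)$.

**Standing assumption (critical load and resource pooling).** There are a fixed vector $w^0$ and constants $\delta>0$ and $H\ge0$ such that
$$
\sum_{i=1}^N w_i^0=f([N]),\qquad \sum_{i\in S}w_i^0\le f(S)-\delta\quad(\emptyset\ne S\subsetneq[N]),\qquad \sum_{i=1}^N|w_i-w_i^0|\le \frac H{\sqrt T}.
$$
The overload $\rho=\sum_iw_i-f([N])$ then satisfies $|\rho|\le H/\sqrt T$.

The letters $c$, $K$ and $T_0$ denote positive constants that may change from line to line. They depend on $N,\tau,p,w^0,\delta,H$, but not on the windows. We write $A=\sum_{i=1}^NT_i^{-2}$ and $A'=\sum_{i<N}T_i^{-2}$.

## III. The Formulation of the Optimization Problem

In this section, we derive properties that hold under every policy. We then formulate the Brownian problem that gives the exact constant.

It suffices to consider work-conserving policies. Indeed, the AP can run a virtual copy of any policy. When the copy transmits a packet that is really undelivered, the AP does the same and reports the outcome to the copy. Otherwise the AP simulates the outcome, if any, and uses the slot for some undelivered packet. Every virtual delivery is then a real delivery, so no shortage increases. All policies below are work-conserving.

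### A. The total deficit

Let $\mathcal F_t$ be the history up to the end of interval $t$, including the random choices of the AP. Put
$$
\xi(t)=f([N])-\sum_i\frac{\Delta X_i(t)}{p_i},\qquad M(t)=\sum_{s\le t}\xi(s).
$$
Then $M$ is a martingale with bounded increments, and
$$
\sum_i d_i(t)=\rho t+M(t). \tag{1}
$$
Let $z_i(t)=E[\Delta X_i(t)\mid\mathcal F_{t-1}]/p_i$ and $U=\min\{\tau,\sum_i\gamma_i\}$. Define the affine function
$$
v(z)=\sum_i z_i\frac{1-p_i}{p_i}+\mathrm{Var}(U)-2E\Big[(\tau-U)\Big(\sum_i\frac1{p_i}-U\Big)\Big].
$$

**Lemma 1.** $E[\xi(t)^2\mid\mathcal F_{t-1}]=v(z(t))\ge(1-\max_ip_i)^\tau$.

*Proof.* Condition on $\mathcal F_{t-1}$, and let $\gamma_i$ be the number of transmissions that packet $i$ needs. The number of busy slots is $U$. Write $\sum_i\Delta X_i(t)/p_i=U+Z$, where each transmission for client $i$ adds $\mathbf 1\{\text{success}\}/p_i-1$ to $Z$.

These terms are martingale differences with variance $(1-p_i)/p_i$, and client $i$ gets $z_i(t)$ transmissions on average. Hence $EZ=0$ and $EZ^2=\sum_iz_i(t)(1-p_i)/p_i$.

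Next, $\mathrm{Cov}(U,Z)=-E[(\tau-U)Z]$. If $U<\tau$, all packets are delivered, so $Z=\sum_i1/p_i-U$. This proves the identity. For the inequality, nothing is delivered with probability at least $(1-\max_ip_i)^\tau$, and then $\xi(t)=f([N])\ge1$. ∎

We define $\sigma^2=v(w^0)$. It is positive because $w^0$ is achievable and $v$ is affine.

The process $d_i(t)+\sum_{s\le t}(z_i(s)-w_i)$ is a martingale with bounded increments. So Burkholder's inequality gives, for fixed $m\ge2$ and $L$, and for $0\le t-t'\le LT$,
$$
\Big\|\sum_{s=t'+1}^t\big(v(z(s))-\sigma^2\big)\Big\|_{L^m}\le K\sum_i\|d_i(t)-d_i(t')\|_{L^m}+O(\sqrt T). \tag{2}
$$

The next lemma shows that no policy can suppress the upper tail of $M$.

**Lemma 2.** There is $c_0\in(0,1)$ with the following property. Let $\varphi\neq0$ be a finite deterministic sequence with Euclidean norm $\|\varphi\|$. Let $n\ge1$ be an integer with $\max_s\varphi(s)^2\le\|\varphi\|^2/(2n)$. Then, under every policy,
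$$
P\Big(\sum_s\varphi(s)\xi(s)\ge c_0\sqrt n\,\|\varphi\|\Big)\ge c_0^{\,n}.
$$

*Proof.* Cut the indices greedily into $n$ consecutive groups, each with $\sum\varphi(s)^2\ge\|\varphi\|^2/(2n)$. For one group, let $Y=\sum\varphi(s)\xi(s)/(\sum\varphi(s)^2)^{1/2}$, and condition on the history before the group.

We have $EY=0$. Also $EY^2\ge c$ by Lemma 1, and $EY^4\le K$ by Burkholder's inequality. Hölder's inequality gives $EY^+=\frac12E|Y|\ge c$. By the Paley–Zygmund inequality, $P(Y\ge c)\ge c$.

With probability at least $c^n$ this event occurs in every group. The whole sum is then at least $nc\|\varphi\|/\sqrt{2n}$. ∎

### B. A lower bound for all windows

Let $\beta_i$ be the uniform distribution on $\{0,\dots,T_i-1\}$, and let $*$ denote convolution in time. By the definition of $\theta_i$,
$$
(\beta_i*\Delta d_i)(t)\le\theta_i(t)/T_i. \tag{3}
$$
Each client is thus constrained through its own averaging filter. We apply all these filters at once.

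**Theorem 1.** If $T\ge T_0$, then $\mathrm{LoC}^*\ge cT_1^2/T$.

*Proof.* Let $\varphi=\beta_1*\dots*\beta_N$, and let $\varphi_{-i}$ be the same convolution without $\beta_i$. By (1) and (3), for $t\ge NT$,
$$
\rho+(\varphi*\xi)(t)\le\sum_i\frac{(\varphi_{-i}*\theta_i)(t)}{T_i}.
$$
The Cauchy–Schwarz and Jensen inequalities give
$$
\big[(\rho+(\varphi*\xi)(t))^+\big]^2\le A\sum_i(\varphi_{-i}*\theta_i^2)(t). \tag{4}
$$

The distribution $\varphi$ has at most $NT$ atoms, each of mass at most $1/T$. In particular, $\|\varphi\|^2\ge1/(NT)$. Fix $n$ with $c_0\sqrt{n/N}\ge H+1$. For $T\ge2nN$, Lemma 2 shows that the left side of (4) is at least $1/T$ with probability at least $c_0^n$.

Taking expectations and averaging over $t$ gives $\mathrm{LoC}\ge c_0^n/(TA)$. Finally, $A\le N/T_1^2$. ∎

### C. A Brownian optimization problem

Suppose that client $N$ absorbs all of $M$, and that the other clients give up service at some rate to keep it out of shortage. If their windows are short, their loss is roughly proportional to the square of this rate. Measuring time in units of $T$ leads to the following problem.

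Fix $h\in\mathbb R$ and an integer $L\ge1$. Let $W$ be a standard Brownian motion in some filtration. A progressively measurable drift $u$ on $[0,L]$ is *admissible* if its energy $E\int_0^Lu^2$ is finite and, almost surely,
$$
W(s)-W(s-1)-\int_{s-1}^su(x)\,dx\le h\qquad\text{for all }s\in[1,L]. \tag{5}
$$
We seek the admissible drift of least energy. Define
$$
\lambda_L=-\log P\big(W(s)-W(s-1)\le h\text{ for all }s\in[1,L]\big),\qquad \Lambda(h)=\lim_{L\to\infty}\frac{\lambda_L}{L}.
$$
The limit exists and lies in $(0,\infty)$ [7], [9]. It is called Shepp's constant.

We use two standard facts about Brownian drifts, which go back to Föllmer [10]; see also [11].

- **(F1)** For an adapted drift $u$, the law of $W-\int_0^\cdot u$ has relative entropy at most $\frac12E\int_0^Lu^2$ with respect to Wiener measure.
- **(F2)** Suppose that the law of a process $Y$ is absolutely continuous with respect to Wiener measure, with density process $Z_s$. Then there is an adapted $y$ such that $W=Y+\int_0^\cdot y$ is a Brownian motion in the filtration of $Y$, and $\log Z_s=\frac12\int_0^sy^2-\int_0^sy\,dW$.

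**Lemma 3.** There is an admissible drift $u^*\ge0$, which is a causal function of $W$ alone, such that
$$
E\int_0^L(u^*)^2=2\lambda_L,\qquad E\exp\Big(\frac18\int_0^L(u^*)^2\Big)\le e^{\lambda_L/2}.
$$
Every admissible $u$ satisfies $E\int_0^Luu^*\ge2\lambda_L$.

*Proof.* Let $Y$ be a Brownian motion conditioned on the event that defines $\lambda_L$, and apply (F2). Then $y$ satisfies (5). Since $Z_s\le e^{\lambda_L}$,
$$
\frac12\int_0^sy^2\le\lambda_L+\int_0^sy\,dW .
$$
Localizing and taking expectations gives $E\int_0^Ly^2\le2\lambda_L$. The supermartingale $\exp(\frac12\int y\,dW-\frac18\int y^2)$ has mean at most one. Hence $E\exp(\frac18\int_0^Ly^2)\le e^{\lambda_L/2}$.

Put $u^*(s)=(E[y(s)\mid W])^+$. The increments of $W$ after time $s$ are independent of the history of $Y$ up to $s$, so $u^*$ is causal. The linear inequalities (5) survive conditioning on $W$, and they survive an increase of the drift. Both moment bounds pass to $u^*$ by Jensen's inequality.

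A law concentrated on an event of probability $e^{-\lambda_L}$ has relative entropy at least $\lambda_L$. By (F1), every admissible drift therefore has energy at least $2\lambda_L$. So $u^*$ is the point of least norm in the convex set of admissible drifts. This gives $E\int(u-u^*)u^*\ge0$. ∎

## IV. An Online Scheduling Policy

We build our policy in two steps. We first show that the AP can make the deficits follow moving targets. We then choose the targets.

Let $a_i\ge0$ be constants with $\sum_ia_i=1$. Before interval $t$, the AP chooses numbers $b_i(t)$ with $\sum_ib_i(t)=\rho$. The tracking error of client $i$ is
$$
e_i(t)=d_i(t)-\sum_{s\le t}b_i(s)-a_iM(t).
$$
By (1), $\sum_ie_i(t)=0$. In each slot of interval $t$, the *tracking policy* transmits the undelivered packet with the largest $e_i(t-1)$. Ties are broken by index.

We use Hajek's drift bound [12] in the following form. Suppose that an adapted process $Y$ has bounded increments, starts at or below a level $y_0$, and has conditional drift at most $-c$ whenever $Y\ge y_0$. Then $\sup_tE\,e^{c'(Y(t)-y_0)}\le K$, where $c'>0$ and $K$ depend only on $c$ and the increment bound.

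The next proof adapts that of [1, Theorem 2] to moving targets.

**Lemma 4.** If $T\ge T_0$ and $\sum_i|b_i(t)|\le\delta/4$ for all $t$, then $\sup_tE\exp(c\|e(t)\|)\le K$.

*Proof.* Let $S_j$ be the $j$ clients of highest priority in interval $t$. Then
$$
\sum_{i\in S_j}E[\Delta e_i(t)\mid\mathcal F_{t-1}]=\sum_{i\in S_j}\big(w_i-b_i(t)\big)-f(S_j).
$$
This is at most $-\delta/2$ for $j<N$, and it is zero for $j=N$. The increments of $e$ are bounded, so summation by parts gives
$$
E\big[\|e(t)\|^2\mid\mathcal F_{t-1}\big]-\|e(t-1)\|^2\le K-\delta\big(\max_ie_i(t-1)-\min_ie_i(t-1)\big)\le K-\frac{\delta\|e(t-1)\|}{\sqrt N}.
$$
By concavity of the square root, $\|e\|$ has drift at most $-\delta/(4\sqrt N)$ above a constant level. Hajek's bound completes the proof. ∎

We now choose the targets. Let $\bar r=\delta/16$, and let $r(t)\in[0,\bar r]$ be a *transfer rate* chosen before interval $t$. Set
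$$
a_N=1,\qquad b_N(t)=\rho-r(t),\qquad a_i=0,\quad b_i(t)=\frac{T_i^{-2}}{A'}\,r(t)\quad(i<N). \tag{6}
$$
Lemma 4 applies for $T\ge T_0$. Apart from tracking errors, the shortage of client $N$ is
$$
\Theta(t)=\Big(\rho T+M(t)-M(t-T)-\sum_{s=t-T+1}^tr(s)\Big)^+ .
$$

For a process $Y$, let $\langle Y\rangle^2$ be the limit superior of the time averages of $E[Y(t)^2]$. For $i<N$, the window sum of $b_i$ has seminorm $\langle\cdot\rangle$ at most $\langle r\rangle/(T_iA')$. Minkowski's inequality and Lemma 4 therefore give
$$
\sqrt{\mathrm{LoC}}\le\frac{\langle r\rangle}{\sqrt{A'}}+\langle\Theta\rangle+K. \tag{7}
$$

It remains to choose $r(t)$. Put $\nu=\rho+1/\sqrt T$. Let $B\ge\bar r$ be a constant that bounds $|\xi(t)+\nu-r(t)|$ for all $r(t)\in[0,\bar r]$, and let $k=16B^2$. Define
$$
G(x)=\frac{k}{\sqrt T-\min\{x^+,\sqrt T\}+k/\bar r},\qquad g(x)=G(x)-G(0).
$$
Our policy is called *Reserve-and-Transfer* (RT). It is the tracking policy with targets (6), driven by one virtual queue:
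$$
r(t)=g(Q(t-1)),\qquad Q(t)=\big(Q(t-1)+\xi(t)+\nu-r(t)\big)^+,\qquad Q(0)=0 .
$$
The term $1/\sqrt T$ in $\nu$ asks for a reserve of $\sqrt T$ in each window of client $N$. The queue bounds how much of the reserve has been used. The transfer rate rises sharply as the reserve runs out.

## V. Performance Analysis of the RT Policy

We now show that RT matches Theorem 1.

**Theorem 2.** If $T\ge T_0$, the LoC of RT is at most $K(1+T_1^2/T)$.

*Proof.* We bound the first two terms on the right of (7).

The recursion for $Q$ gives $Q(t)\ge\sum_{s=t-T+1}^t(\xi(s)+\nu-r(s))$. Hence $\Theta(t)\le(Q(t)-\sqrt T)^+$. For $T\ge T_0$ and $Q(t-1)\ge\sqrt T$, the drift of $Q$ is $\nu-\bar r+G(0)\le-\bar r/2$. Hajek's bound gives $\langle\Theta\rangle\le K$.

To bound $\langle r\rangle$, we use the Lyapunov function $V(x)=\int_0^xg$. It is nonnegative, and $V(x^+)=V(x)$. Almost everywhere, $V''\le G^2/k$.

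The function $1/G$ is $(1/k)$-Lipschitz and is at least $1/\bar r$. Since $k\ge2B\bar r$, we have $G(x')\le2G(x)$ whenever $|x'-x|\le B$. With $g$ and $G$ evaluated at $Q(t-1)$, Taylor's formula gives
$$
E[V(Q(t))\mid\mathcal F_{t-1}]-V(Q(t-1))\le g\cdot(\nu-g)+\frac{G^2}{8}\le-\frac{g^2}{2}+\nu^2+\frac{G(0)^2}{4}.
$$
The last step uses $g\nu\le g^2/4+\nu^2$ and $G^2\le2g^2+2G(0)^2$. Summing over $t$ yields
$$
\langle r\rangle^2\le2\nu^2+G(0)^2/2\le K/T.
$$
Since $A'\ge T_1^{-2}$, the theorem follows from (7). ∎

**Corollary 1.** For all windows, $c\,(1+T_1^2/T)\le1+\mathrm{LoC}^*\le K(1+T_1^2/T)$.

*Proof.* For $T\ge T_0$, combine Theorems 1 and 2. For $T<T_0$, all shortages are bounded by a constant. ∎

## VI. The Exact Asymptotics of the Minimum LoC

Consider a sequence of systems with the same $N,\tau,p,w^0,\delta,H$. We call it *separated* if
$$
\frac{T_1}{\sqrt T}\to\infty,\qquad \frac{T_1}{T}\to0,\qquad -\frac{\rho\sqrt T}{\sigma}\to h\in\mathbb R .
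$$
Along such a sequence, $TA\to0$ and $A'/A\to1$.

**Theorem 3.** Along every separated sequence, $\limsup TA\cdot\mathrm{LoC}^*\le2\sigma^2\Lambda(h)$. Suppose also that, for each $i$, either $T_i/T\to0$ or $T_i$ always divides $T$. Then
$$
\mathrm{LoC}^*=(1+o(1))\,\frac{2\sigma^2\Lambda(h)}{T\sum_iT_i^{-2}} .
$$

For example, take two clients and $\rho=0$. The numerical value $\Lambda(0)\approx1.5972$ from [7] gives $\mathrm{LoC}^*\approx3.19\,\sigma^2T_1^2/T_2$.

### A. Proof of the upper bound

Fix an integer $L\ge2$ and a number $\eta>0$. The $O(\cdot)$ and $o(\cdot)$ terms may depend on them. We use the targets (6), with a transfer rate obtained from Lemma 3.

*Step 1: Building a Brownian motion.* The priority order is fixed before interval $t$. So $\xi(t)/(\sigma\sqrt T)$ has a known conditional law, which is centered and supported in $[-K/\sqrt T,K/\sqrt T]$. By Skorokhod's embedding [13, Appendix I], this is the law of a Brownian motion stopped at a time $\zeta$ with
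$$
E\zeta=\frac{v(z(t))}{\sigma^2T},\qquad E\zeta^m=O(T^{-m})\quad\text{for each }m.
$$
After observing $\xi(t)$, the AP draws such a stopped path from its conditional law given the endpoint. It appends this path to the earlier ones.

Given $\mathcal F_{t-1}$, the new piece is a stopped Brownian motion. The total length of the pieces diverges by Lemma 1. Hence the concatenation of all pieces after any fixed interval is a standard Brownian motion.

*Step 2: The transfer rate.* Consider a block of intervals $(t_0,t_0+L'T]$, where $L'\in\{2,L\}$. Let $W$ be the concatenation of the pieces after $t_0$. Let $\omega(t)$ be the total length of pieces $t_0+1,\dots,t$. Then
$$
M(t)-M(t_0)=\sigma\sqrt T\,W(\omega(t)).
$$

Let $u^*$ be the drift of Lemma 3 for $W$ on $[0,L']$, extended by zero to negative times. Put $s_t=(t-t_0)/T$ and $\varepsilon=T^{-1/5}$. For $t$ in the block, define
$$
r_{\rm block}(t)=\mathbf 1\{s_t-\varepsilon\le\omega(t-1)\}\;\sigma\sqrt T\int_{s_{t-1}-\varepsilon}^{s_t-\varepsilon}\min\{u^*(x),\,T^{1/4}/\sigma\}\,dx .
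$$
The indicator ensures that this rate is known before interval $t$. The rate lies in $[0,T^{-1/4}]$. By the Cauchy–Schwarz inequality,
$$
\sum_tE[r_{\rm block}(t)^2]\le\sigma^2E\int_0^{L'}(u^*)^2=2\sigma^2\lambda_{L'}. \tag{8}
$$

We use the main blocks $(jLT,(j+1)LT]$ for $j\ge0$, and the patch blocks $(jLT-T,\,jLT+T]$ for $j\ge1$. Every window of length $T$ lies inside one of them. Let $r(t)$ be $\sigma\eta/\sqrt T$ plus the rates of the at most two blocks that contain $t$.

For large $T$, we have $r(t)\le3T^{-1/4}\le\bar r$. By (8) and Minkowski's inequality,
$$
\langle r\rangle\le\frac{\sigma}{\sqrt T}\Big(\sqrt{2\lambda_L/L}+\sqrt{2\lambda_2/L}+\eta\Big). \tag{9}
$$

*Step 3: Client $N$ is rarely short.* Call a block *good* if the following three conditions hold.

1. $|\omega(t)-s_t|\le\varepsilon/2$ for all $t$ in the block.
2. $\int_0^{L'}(u^*)^2\le T^{1/10}$.
3. $|W(x)-W(x')|\le T^{-1/20}$ whenever $x,x'\in[0,L+1]$ and $|x-x'|\le\varepsilon$.

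Each condition fails with probability $O(T^{-3})$, uniformly over blocks. For the second, this follows from the exponential moment in Lemma 3. For the third, it follows from Gaussian tail bounds.

For the first, Lemma 4 and the bound $r\le3T^{-1/4}$ give $\|d_i(t)-d_i(t_0)\|_{L^m}=O(T^{3/4})$. Apply (2) to the conditional means of the lengths $\zeta$, and Burkholder's inequality to the centered lengths. This gives $\|\omega(t)-s_t\|_{L^m}=O(T^{-1/4})$. Markov's inequality with $m=80$ and a union bound over $t$ prove the claim.

Now let the window $(t-T,t]$ lie in a good block. By conditions 1 and 3,
$$
\frac{M(t)-M(t-T)}{\sigma\sqrt T}\le W(s_t)-W(s_t-1)+2T^{-1/20}.
$$
By condition 1, all indicators in $r_{\rm block}$ equal one. By condition 2, the lag $\varepsilon$ removes at most $(\varepsilon T^{1/10})^{1/2}=T^{-1/20}$ from the integral of $u^*$ over $[s_t-1,s_t]$. Since $(u-y)^+\le u^2/y$ for $y>0$, the truncation removes at most $\sigma T^{-3/20}$. Therefore
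$$
\frac1{\sigma\sqrt T}\sum_{s=t-T+1}^tr(s)\ge\int_{s_t-1}^{s_t}u^*+\eta-o(1).
$$
Combine these bounds with (5) and $\rho T=\sigma\sqrt T(-h+o(1))$. For large $T$, we obtain $\Theta(t)=0$.

Since $\Theta(t)\le KT$ always holds, $\langle\Theta\rangle^2=O(1/T)$. Insert this and (9) into (7). Let $T\to\infty$, and then let $L\to\infty$ and $\eta\to0$. This proves the upper bound. ∎

### B. Proof of the lower bound

Pass to a subsequence along which $TA\cdot\mathrm{LoC}^*$ tends to its limit inferior and each $T_i/T$ converges. Call client $i$ *short* if $T_i/T\to0$, and *long* otherwise. The window of a long client divides $T$.

Fix an integer $L\ge3$. Constants may now depend on $L$. By the definition of $\mathrm{LoC}^*$, we can choose a policy and a block $(t_0,t_0+LT]$, with $t_0\ge T$, such that
$$
J:=\frac1{LT}\sum_{t=t_0+1}^{t_0+LT}\sum_iE[\theta_i(t)^2]\le\mathrm{LoC}^*+1 .
$$
By Theorem 2, $J\le KT_1^2/T$. Below, root mean squares are taken over both the randomness and the stated range of $t$.

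*Step 1: The variance in each window.* For $t_0+T\le t\le t_0+LT$, cut the window $(t-T,t]$ into pieces of length $T_i$. This gives
$$
d_i(t)-d_i(t-T)\le\Psi_i(t)+w_i\,(T\bmod T_i),\qquad \Psi_i(t)=\sum_{j=0}^{\lfloor T/T_i\rfloor-1}\theta_i(t-jT_i). \tag{10}
$$
The root mean square of $\Psi_i$ is at most $K(T/T_i)\sqrt J\le K\sqrt T\,T_1/T_i$. This is $O(\sqrt T)$ for every client, and $o(\sqrt T)$ for long clients. The remainder $T\bmod T_i$ is $o(T)$ for short clients and zero for long ones.

So each left side of (10) has a positive part of root mean square $o(T)$. By (1), their sum has root mean square $O(\sqrt T)$. Hence each of them is $o(T)$ in root mean square. By (2), in the same sense,
$$
\sum_{s=t-T+1}^tv(z(s))=\sigma^2T+o(T). \tag{11}
$$

*Step 2: Short clients can only supply a drift.* Let $\kappa$ be the convolution of the $\beta_i$ over short clients, and let $\kappa_{-i}$ omit $\beta_i$. These are supported in $[0,n_0]$, where $n_0=\sum_{i\text{ short}}T_i=o(T)$. For $t$ in the block, define
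$$
R(t)=\mathbf 1\{t>t_0+n_0\}\sum_{i\text{ short}}\frac{(\kappa_{-i}*\theta_i)(t)}{T_i}.
$$
As in (4), $\sum_tE[R(t)^2]\le LTAJ$.

Take the increment of (1) over a window of length $T$, and convolve it with $\kappa$. Use (3) for short clients and (10) for long ones. For $t_0+T+n_0\le t\le t_0+LT$, we get
$$
\rho T+(\kappa*M)(t)-(\kappa*M)(t-T)-\sum_{s=t-T+1}^tR(s)\le\sum_{i\text{ long}}(\kappa*\Psi_i)(t). \tag{12}
$$
The right side has root mean square $o(\sqrt T)$.

*Step 3: Passing to the limit.* Consider the three processes
$$
\frac{M(t)-M(t_0)}{\sigma\sqrt T},\qquad \frac1{\sigma^2T}\sum_{s=t_0+1}^tv(z(s)),\qquad \frac1{\sigma\sqrt T}\sum_{s=t_0+1}^tR(s),
$$
interpolated linearly as functions of $(t-t_0)/T\in[0,L]$.

They are tight in $C[0,L]$. For the first, use Burkholder's inequality and Kolmogorov's criterion. The second has slopes in $[c,K]$ by Lemma 1. The derivative of the third has energy at most $LTAJ/\sigma^2\le K$.

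Let $(\hat M,\omega,\hat R)$ be a weak limit along a further subsequence. Before the limit, all three processes are adapted to $\mathcal F_t$ at the grid points. There, the first process and its square minus the second are martingales with uniformly bounded second moments. Hence $\hat M$ is a continuous martingale in the filtration of the limit triple, with quadratic variation $\omega$.

By lower semicontinuity, $\hat R=\int_0^\cdot u$ for an adapted $u$ with
$$
E\int_0^Lu^2\le\frac L{\sigma^2}\liminf TA\cdot\mathrm{LoC}^* . \tag{13}
$$
Here we used $TA\to0$. Since $n_0=o(T)$, the smoothing by $\kappa$ vanishes in the limit. Thus (11), (12) and continuity give, almost surely and for all $s\in[1,L]$,
$$
\omega(s)-\omega(s-1)=1,\qquad \hat M(s)-\hat M(s-1)-\int_{s-1}^su\le h. \tag{14}
$$

*Step 4: Varying the variance does not help.* The limit $\hat M$ need not be a Brownian motion. By alternating between long clients with different reliabilities, a policy can vary the variance within a window. We handle this by averaging over the phase.

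Let $\chi=\omega^{-1}$. By (14), $\chi(1)=1$ and $\chi(x+1)=\chi(x)+1$. So $\chi'$ has period one and mean one, and it is determined by time $1$. It is also bounded above and away from zero.

By the Dambis–Dubins–Schwarz theorem, $W=\hat M\circ\chi$ is a Brownian motion in the time-changed filtration. By (14), the drift $\tilde u=(u\circ\chi)\chi'$ satisfies (5). Moreover, $\int_0^L\tilde u^2/\chi'=\int_0^Lu^2$.

For $y\in[0,1]$, let $u_y^*$ be the drift of Lemma 3 on $[0,L-2]$ for the Brownian motion $W(1+y+\cdot)-W(1+y)$. It is independent of $\chi'$, and its law does not depend on $y$. The drift $\tilde u(1+y+\cdot)$ is admissible for the same Brownian motion. Lemma 3 and the Cauchy–Schwarz inequality give
$$
(2\lambda_{L-2})^2\le\Big(E\int_0^{L-2}\tilde u(1+y+x)\,u_y^*(x)\,dx\Big)^2\le E\int_0^Lu^2\;\cdot\int_0^{L-2}E[\chi'(y+x)]\,E[u_0^*(x)^2]\,dx .
$$
The average of the last integral over $y\in[0,1]$ is $2\lambda_{L-2}$. Therefore $E\int_0^Lu^2\ge2\lambda_{L-2}$.

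By (13), $\liminf TA\cdot\mathrm{LoC}^*\ge2\sigma^2\lambda_{L-2}/L$. Letting $L\to\infty$ completes the proof of Theorem 3. ∎

## VII. Comparison with Mean–Variance Designs

We compare the optimum with two benchmarks. The first is the optimization problem (8)–(10) of [1], with $T$ replaced by $T_i$ and with total variance $\sigma^2$. In our notation, its value is
$$
\Gamma=\inf\Big\{\sum_iE\Big[\big((\mu_iT_i+s_i\sqrt{T_i}\,Z)^+\big)^2\Big]:\ \sum_i\mu_i=\rho,\ \ s_i\ge0,\ \ \sum_is_i\ge\sigma\Big\},
$$
where $Z$ is standard normal.

The second benchmark is a class of actual policies. A family of work-conserving policies, one for each system, is *proportional* if
$$
d_i(t)=\mu_it+a_iM(t)+e_i(t),\qquad\sum_i\mu_i=\rho,\qquad\sum_ia_i=1,
$$
with $E[e_i(t)^2]$ bounded uniformly over times and systems. The constants $\mu_i$ and $a_i$ may be tuned to the windows.

The MDVF policy of [1], with a fixed tuning parameter, is proportional with $\mu_i=\rho/N$ and $a_i=1/N$. Indeed, it is the tracking policy with errors shifted by constants, so the proof of Lemma 4 applies.

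**Theorem 4.** Consider a separated sequence, and let $\ell=\log(T/T_1)$.

(a) $\Gamma=(1+o(1))\,4\sigma^2\ell/(TA)$.

(b) Every proportional family has $\mathrm{LoC}\ge c\,\ell\,T_1^2/T$ for large $T$.

*Proof.* (a) Let $\psi(x)=E[((Z-x)^+)^2]$. This function is decreasing. It satisfies $\psi(x)\le e^{-x^2/2}$ for $x\ge0$, and $\log\psi(x)\sim-x^2/2$ as $x\to\infty$.

For the upper bound, take $s_N=\sigma$ and $\mu_N=-2\sigma\sqrt{\ell/T}$. For $i<N$, take $s_i=0$ and $\mu_i=(\rho-\mu_N)T_i^{-2}/A'$. The value is at most
$$
\sigma^2Te^{-2\ell}+\frac{(\rho-\mu_N)^2}{A'}=(1+o(1))\frac{4\sigma^2\ell}{TA}.
$$

For the lower bound, consider a feasible point of value at most $K\ell T_1^2/T$, and fix $\eta\in(0,\sigma/N)$. Take a client with $s_i\ge\eta$. Put $x_i=-\mu_i\sqrt{T_i}/s_i$ and $y_i=T/T_i\in[1,e^\ell]$. Its term in the objective is $s_i^2T_i\psi(x_i)$, so
$$
\psi(x_i)\le K\ell\eta^{-2}e^{-(2\ell-\log y_i)}.
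$$
Hence $x_i>0$ and $x_i^2\ge(2-o(1))(2\ell-\log y_i)$.

For $\ell\ge1$, we have $y(2\ell-\log y)\ge2\ell$ on $[1,e^\ell]$. It follows that $-\mu_i\ge(2-o(1))s_i\sqrt{\ell/T}$. Summing over these clients and using $\sum_i\mu_i=\rho$ gives
$$
\sum_i\mu_i^+\ge(2-o(1))(\sigma-N\eta)\sqrt{\ell/T}.
$$
By the Jensen and Cauchy–Schwarz inequalities, the value is at least $\sum_i(\mu_i^+T_i)^2\ge(\sum_i\mu_i^+)^2/A$. Now let $\eta\to0$.

(b) The errors $e_i$ change the $L^2$ norm of each shortage by a bounded amount. Since $T_1^2/T\to\infty$, we may drop them.

Take $i$ with $a_i\ge1/N$, and let $n=\lfloor\ell/\log(1/c_0)\rfloor$. For large $T$ we have $\ell\le\log T_1$, so $2n\le T_i$. By Lemma 2,
$$
P\big(M(t)-M(t-T_i)\ge c_0\sqrt{nT_i}\big)\ge e^{-\ell}=T_1/T .
$$

Suppose that $\mu_i\ge-\frac{c_0}{2N}\sqrt{n/T}$. On this event, the shortage of client $i$ is at least $\frac{c_0}{2N}\sqrt{nT_i}$. Its second moment is then at least $c\ell T_1^2/T$.

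Otherwise, since $|\rho|\le H/\sqrt T$, some client $j$ has $\mu_j\ge c\sqrt{\ell/T}$. By Jensen's inequality, its shortage has second moment at least $(\mu_jT_j)^2\ge c\ell T_1^2/T$. ∎

By Theorems 2 and 4, RT beats both benchmarks by an unbounded factor along every separated sequence. A mean–variance design must maintain a reserve of about $2\sqrt\ell$ standard deviations at all times. RT maintains a reserve of order one standard deviation, and raises the transfer rate only when that reserve is nearly spent.

## VIII. Related Work

Hou, Borkar and Kumar [8] introduced the interval model and the largest-debt-first rule on which our tracking policy is based. Hou [14] studied short-term performance with homogeneous links. Guo and Hou [1] introduced LoC, allowed heterogeneous links, and optimized its Gaussian approximation for a common window. Guo et al. [2], [3] developed capacity regions for means and temporal variances, and Wang and Hou [4], [5] applied this approach to throughput and age-of-information. Wang and Hou [4] also observed, in a model without idle slots, that the total variance is fixed by the throughputs. Lemma 1 is the analogue with idle slots. Hsieh, Liu and Hou [15] used weighted deficits for video flows with different playback latencies. Theorem 4 does not contradict these works. It shows that the Gaussian formula based on means and temporal variances misses the optimal LoC when the windows are widely separated. We know of no earlier analysis of the optimal LoC with unequal windows.

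Our tools come from stochastic control and probability. Virtual queues are standard in network optimization [16]. Ata, Harrison and Shepp [17] studied drift control of a Brownian buffer, with an application to wireless power control, and the rate rule of RT is in that spirit. The identity between minimum drift energy and relative entropy is due to Föllmer [10]; see also [11], [18]. Lemma 3 is an application of it. Shepp [6] found a determinant formula for the probabilities $e^{-\lambda_L}$ and raised the question of their decay rate, which was later studied in [7], [9], [19]. Our contribution is to show that this rate gives the value of a scheduling problem.

## IX. Conclusion

We have studied the quadratic LoC of flows with different windows, at critical load and under resource pooling. The minimum is of order $T_1^2/T$ up to an additive constant, and the RT policy attains this order. When $\sqrt T\ll T_1\ll T$, mean–variance designs lose at least a logarithmic factor. If in addition every window comparable to $T$ divides $T$, the leading constant is given by Shepp's constant.

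The policies that approach this constant serve as a proof device, and we do not claim that RT attains it. We have also not determined the constant when unequal windows are all comparable, or when a window comparable to $T$ does not divide $T$.
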